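\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\Rs}{R^{\mathrm s}}
\newcommand{\Ro}{R^{\mathrm o}}
\newcommand{\Ms}{M^{\mathrm s}}
\newcommand{\Mo}{M^{\mathrm o}}
\newcommand{\Pe}{P_{\mathrm e}}

\begin{document}

\title{A Short Proof of the Achievable Region for Multiple Access Wiretap Channels with Confidential and Open Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the achievable region of Xu, Yang, Wong, and Caire for the discrete memoryless (DM) multiple access wiretap (MAC-WT) channel with confidential and open messages.
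Existing proofs find the randomization rates by Fourier--Motzkin elimination and need a separate argument when a rate bound is truncated at zero.
We remove all truncations by subtracting one constant from the eavesdropper's mutual information terms, and then obtain the rates by increasing each user's open rate once, as far as the inequalities permit.
Reliability and secrecy both follow from one identity for the random codebook, without typical sets.
The proof holds for any number of users and any product input distribution.
After an arbitrarily small rate reduction, the error probability and the unnormalized leakage vanish exponentially.
The argument also gives a later enlargement of the region, and applies without quantization to the Gaussian vector (GV) channel with Gaussian inputs and power constraints.
The regions are known, and the contribution is the proof.
\end{abstract}

\section{Introduction}

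A wireless signal reaches unintended receivers as well as the intended one.
Wyner \cite{wyner} and Csisz\'ar and K\"orner \cite{ck} showed that a message can nevertheless be kept secret without a key, provided that the encoder adds enough randomness.
In a multiple access wiretap (MAC-WT) channel, this randomness comes from several users.
It must be small enough for the legitimate receiver (Bob) to decode and large enough to confuse the eavesdropper (Eve), and both requirements apply to groups of users.
Meeting them simultaneously is a central step of the achievability proof.

Users with both a confidential and an open message were considered in \cite{tekin} for the Gaussian channel.
In \cite{xcp} and \cite{source}, the region of \cite{tekin} was corrected and a region was given for the discrete memoryless (DM) channel.
This result, \cite[Theorem~1]{source}, is the subject of the present paper.
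Its proof treats two users.
It finds the rates of auxiliary `garbage' messages by Fourier--Motzkin elimination, and bounds the leakage rate through the mean and variance of the number of jointly typical codeword pairs.
In \cite{xwc22} and \cite{xwc24}, the region was enlarged and proven for $K$ users, in the latter paper under strong secrecy.
Reference \cite{xwc24} is the closest work to ours.
Its proof rests on three auxiliary results: an elimination lemma proven by combining the Fourier--Motzkin procedure with induction, a resolvability theorem in variational distance, and a reduction to a smaller set of users when some rate bound is truncated at zero.

The channel with only confidential messages was studied in \cite{ya} for two users and in \cite{ckv,hc} for $K$ users.
For its quantum version, reference \cite{chou} carried out the elimination by means of a separation lemma for submodular functions.
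Such lemmas go back to Frank \cite{frank} and were also used in \cite{zhang,wakakuwa}.
The argument in \cite{chou} imports the separation lemma and does not involve open messages.

In this paper, we prove \cite[Theorem~1]{source} and its $K$-user form directly.
No coding, resolvability, or separation theorem is assumed.
The contributions are as follows.

$\bullet$ We show that no elimination is needed.
If the users raise their open rates in turn until an inequality stops them, the total rate always reaches Bob's sum-rate bound.
At that point, the inequalities that involve all users turn into the conditions needed for secrecy.

$\bullet$ We handle the truncated bounds within the same argument, by subtracting a single constant from Eve's mutual information terms.
This constant also identifies a set of users whose codewords can be revealed to Eve.

$\bullet$ We analyze both receivers with one conditional expectation, followed by Markov's inequality for Bob and Jensen's inequality for Eve.
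This gives strong secrecy and extends to the Gaussian vector (GV) channel without quantization.

To our knowledge, the first two steps are new for this problem, although they use a classical tool: taking unions and intersections of tight constraints, as in Edmonds' theory of polymatroids \cite{edmonds}.
Conditioning on users with zero secret rate is taken from \cite{xwc22,xwc24}.
The third step adapts known estimates.
The bound for Bob is a random-coding union bound in the manner of \cite{gallager,ppv}.
The bound for Eve follows Hayashi \cite{hayashi} and Hou and Kramer \cite{hk}; see \cite{hc,helal} for related multiple access bounds.

Section~\ref{sec:dm} describes the DM channel and states the results.
Section~\ref{sec:gv} treats the GV channel, and Section~\ref{sec:concl} concludes.
The whole proof for the DM channel is contained in Appendices~\ref{app:main} and~\ref{app:rates}.

Notations: $\cK=\{1,\dots,K\}$ is the set of users.
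For $\cS\subseteq\cK$, we write $\bar\cS=\cK\setminus\cS$ and $X_\cS=(X_k)_{k\in\cS}$.
For a real vector $v$, we write $v(\cS)=\sum_{k\in\cS}v_k$, and vectors are compared componentwise.
Logarithms have base $2$, and $[x]^+=\max(x,0)$.

\section{DM MAC-WT Channel}
\label{sec:dm}

This section recalls the model of \cite{source} and then states the achievable regions.

\subsection{Channel Model}

The channel $p(y,z|x_\cK)$ is memoryless and has finite alphabets.
Bob observes $Y^n$ and Eve observes $Z^n$.
User $k$ has a secret message $\Ms_k\in\mathcal M_k^{\mathrm s}$ and an open message $\Mo_k\in\mathcal M_k^{\mathrm o}$, and all messages are independent and uniform.
A code of length $n$ consists of
\begin{itemize}
\item an encoder for each user $k$, which maps $(\Ms_k,\Mo_k)$ and private randomness to a codeword $X_k^n$;
\item a decoder, which estimates all $2K$ messages from $Y^n$.
\end{itemize}
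Let $\Pe$ be the probability that at least one estimate is wrong.
A sequence of codes has rate tuple $(\Rs_k,\Ro_k)_{k\in\cK}$ if $\frac1n\log|\mathcal M_k^{\mathrm s}|\to\Rs_k$ and $\frac1n\log|\mathcal M_k^{\mathrm o}|\to\Ro_k$ for every $k$.
All rates are nonnegative.
A tuple is \emph{achievable} if it is a limit of rate tuples of code sequences that satisfy
\begin{equation}\label{eq:ach}
\Pe\to0,\qquad \tfrac1n I(\Ms_\cK;Z^n)\to0 .
\end{equation}
Boundary points are thus included by closure, as in the proof in \cite{source}, which works with an arbitrarily small rate margin.
Strong secrecy means that \eqref{eq:ach} holds without the factor $1/n$.

\subsection{Main Results}

We begin with the two-user region of \cite[Theorem~1]{source}.

\begin{theorem}\label{thm:two}
Let $K=2$ and $(X_1,X_2,Y,Z)\sim p(x_1)p(x_2)p(y,z|x_1,x_2)$.
Every rate tuple with
\begin{equation}\label{eq:two}
\left\{
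\begin{array}{ll}
\Rs(\cS)+\Ro(\cS)\le I(X_\cS;Y|X_{\bar\cS}), & \forall\,\cS\subseteq\cK,\\[2pt]
\Rs(\cS)\le\left[I(X_\cS;Y|X_{\bar\cS})-I(X_\cS;Z)\right]^+, & \forall\,\cS\subseteq\cK,\\[2pt]
\Rs_1+\Rs_2+\Ro_k\le\left[I(X_1,X_2;Y)-I(X_{3-k};Z)\right]^+, & \forall\,k\in\cK,
\end{array}\right.
\end{equation}
is achievable.
So is every point in the convex hull of the union of these regions over all $p(x_1)p(x_2)$.
\end{theorem}

\begin{IEEEproof}
This is the case $K=2$ of Theorem~\ref{thm:main} below.
The three lines of \eqref{eq:two} are the cases $\cT=\emptyset$, $\cT=\cS$, and $(\cS,\cT)=(\cK,\{3-k\})$ of \eqref{eq:region}, and there are no other cases.
\end{IEEEproof}

For any number of users, we obtain the region of \cite[Lemma~1]{source} under strong secrecy.

\begin{theorem}\label{thm:main}
Let $K\ge1$ and $(X_\cK,Y,Z)\sim p(y,z|x_\cK)\prod_k p(x_k)$.
Suppose that a rate tuple satisfies
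\begin{equation}\label{eq:region}
\Rs(\cS)+\Ro(\cS\setminus\cT)\le\left[I(X_\cS;Y|X_{\bar\cS})-I(X_\cT;Z)\right]^+,
\quad\forall\,\cT\subseteq\cS\subseteq\cK .
\end{equation}
Then, for each $\epsilon\in(0,1)$, there is a sequence of codes with rates $(1-\epsilon)\Rs_k$ and $(1-\epsilon)\Ro_k$ for which $\Pe$ and $I(\Ms_\cK;Z^n)$ vanish exponentially in $n$.
The same holds for every point in the convex hull of the union of these regions over all product input distributions.
In particular, all such points are achievable.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

A substitution in the proof gives the enlarged region of \cite[Theorem~3]{xwc24}.

\begin{corollary}\label{cor:large}
The conclusions of Theorem~\ref{thm:main} remain true if \eqref{eq:region} is replaced by the condition that, for some $\cD\subseteq\cK$ with $\Rs(\cD)=0$,
\begin{equation}\label{eq:large}
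\Rs(\cS)+\Ro(\cS\setminus\cT)\le\left[I(X_\cS;Y|X_{\bar\cS})-I(X_\cT;Z|X_\cD)\right]^+,
\quad\forall\,\cS\subseteq\cK,\ \cT\subseteq\cS\setminus\cD .
\end{equation}
\end{corollary}

\begin{IEEEproof}
See Appendix~\ref{app:large}.
\end{IEEEproof}

\section{GV MAC-WT Channel}
\label{sec:gv}

In this section, the outputs are
\begin{equation}
\bm Y=\sum_{k\in\cK}\bm H_k\bm X_k+\bm N_{\mathrm B},\qquad
\bm Z=\sum_{k\in\cK}\bm G_k\bm X_k+\bm N_{\mathrm E},
\end{equation}
where $\bm H_k$ and $\bm G_k$ are fixed complex matrices.
The noise vectors $\bm N_{\mathrm B}\sim\mathcal{CN}(\bm 0,\sigma_B^2\bm I)$ and $\bm N_{\mathrm E}\sim\mathcal{CN}(\bm 0,\sigma_E^2\bm I)$ have positive variances and are independent and identically distributed (i.i.d.) over time.
Every codeword of user $k$ must satisfy $\sum_{i=1}^n\|\bm x_{ki}\|^2\le nP_k$.
For independent inputs $\bm X_k\sim\mathcal{CN}(\bm 0,\bm F_k)$, we have
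\begin{equation}\label{eq:logdet}
\begin{aligned}
I(\bm X_\cS;\bm Y|\bm X_{\bar\cS})&=\log\det\Big(\bm I+\sigma_B^{-2}\sum_{k\in\cS}\bm H_k\bm F_k\bm H_k^H\Big),\\
I(\bm X_\cT;\bm Z)&=\log\frac{\det\big(\sigma_E^2\bm I+\sum_{k\in\cK}\bm G_k\bm F_k\bm G_k^H\big)}{\det\big(\sigma_E^2\bm I+\sum_{k\in\bar\cT}\bm G_k\bm F_k\bm G_k^H\big)} .
\end{aligned}
\end{equation}
The next result is \cite[Theorem~2]{source} under strong secrecy.

\begin{theorem}\label{thm:gv}
Let $\bm F_k\succeq\bm 0$ and $\operatorname{tr}(\bm F_k)\le P_k$ for all $k$, and suppose that a rate tuple satisfies \eqref{eq:region} with the values in \eqref{eq:logdet}.
Then, for each $\epsilon\in(0,1)$, there is a sequence of codes that meet the power constraints, have rates $(1-\epsilon)\Rs_k$ and $(1-\epsilon)\Ro_k$, and make $\Pe$ and $I(\Ms_\cK;\bm Z^n)$ vanish exponentially in $n$.
The same holds on the convex hull of the union of these regions over all such $\bm F_\cK$.
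\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:gv}.
\end{IEEEproof}

\section{Conclusions}
\label{sec:concl}

We gave a direct proof of the achievable region for the MAC-WT channel with confidential and open messages and a jointly decoding receiver.
After Eve's terms are shifted by a constant, one pass over the users yields suitable garbage rates, and one identity for the random codebook controls both the error probability and the leakage.
The proof is the same for every number of users, and covers the DM channel as well as the GV channel with Gaussian inputs.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Write $a=\Rs$, $b=\Ro$, $f(\cS)=I(X_\cS;Y|X_{\bar\cS})$, and $g(\cS)=I(X_\cS;Z)$.
Recall that a set function $\phi$ is submodular if
$\phi(\cS)+\phi(\cS')\ge\phi(\cS\cup\cS')+\phi(\cS\cap\cS')$ for all $\cS,\cS'$.
Equivalently, the increment from adding a new element does not increase as the set grows.
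For $k\notin\cS$, the chain rule and the independence of the inputs give
\begin{equation*}
f(\cS\cup\{k\})-f(\cS)=I(X_k;Y,X_{\bar\cS\setminus\{k\}}),\qquad
g(\cS\cup\{k\})-g(\cS)=I(X_k;Z,X_\cS).
\end{equation*}
Hence $f$ is nondecreasing, and $f$ and $-g$ are submodular.
The following lemma therefore applies.

\begin{lemma}\label{lem:rates}
Let $f$ and $-g$ be submodular, with $f$ nondecreasing and $f(\emptyset)=g(\emptyset)=0$.
Let $a,b\ge0$ satisfy $a(\cS)+b(\cS\setminus\cT)\le[f(\cS)-g(\cT)]^+$ for all $\cT\subseteq\cS\subseteq\cK$.
Then there are a vector $r\ge b$ and a set $\cB\subseteq\cK$ with $a(\cB)=0$ such that
\begin{align}
a(\cS)+r(\cS)&\le f(\cS), &&\forall\,\cS\subseteq\cK,\label{eq:up}\\
r(\cT)+\epsilon a(\cT)&>g(\cB\cup\cT)-g(\cB), &&\forall\,\emptyset\ne\cT\subseteq\bar\cB,\ \epsilon\in(0,1).\label{eq:low}
\end{align}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:rates}.
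\end{IEEEproof}

Fix $\epsilon\in(0,1)$, and put $\alpha=(1-\epsilon)a$ and $\beta=\theta(r+\epsilon a)$, where $1-\epsilon<\theta<1$.
Then $\beta\ge(1-\epsilon)b$, and $\alpha_k+\beta_k<a_k+r_k$ unless both sides are zero.
By \eqref{eq:up} and \eqref{eq:low}, for $\theta$ close enough to $1$ we have
\begin{equation}\label{eq:strict}
\left\{
\begin{array}{ll}
\alpha(\cS)+\beta(\cS)<I(X_\cS;Y|X_{\bar\cS}), & \text{if }\alpha(\cS)+\beta(\cS)>0,\\[2pt]
\beta(\cT)>I(X_\cT;Z|X_\cB), & \text{if }\emptyset\ne\cT\subseteq\bar\cB .
\end{array}\right.
\end{equation}
In the rest of this appendix, sums over $\cS$ and $\cT$ run over the sets that appear in \eqref{eq:strict}.

\subsection{Coding Scheme}

\textbf{Codebook generation.}
The secret and open messages of user $k$ take $\lfloor2^{n\alpha_k}\rfloor$ and $\lfloor2^{n(1-\epsilon)b_k}\rfloor$ values, respectively.
The user also draws a uniform garbage message with $\lfloor2^{n(\beta_k-(1-\epsilon)b_k)}\rfloor$ values.
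Let $L_k\in\mathcal L_k$ be the pair of open and garbage messages, so that
$\frac14 2^{n\beta_k}\le|\mathcal L_k|\le2^{n\beta_k}$, and let $J_k=(\Ms_k,L_k)$.
For each $k$ and each value $j_k$ of $J_k$, independently draw a codeword $X_k^n(j_k)$ with i.i.d.\ entries from $p(x_k)$.
Denote the collection of all codewords by $\cC$, and write $X_\cK^n(j)=(X_k^n(j_k))_{k\in\cK}$.

\textbf{Encoding.}
User $k$ sends $X_k^n=X_k^n(J_k)$.

\textbf{Decoding.}
Bob selects an index tuple $j$ that maximizes $p(Y^n|X_\cK^n(j))$.

Averaged over $\cC$, the sequence $(X_\cK^n,Y^n,Z^n)$ is i.i.d.\ with the distribution in the theorem.
Below, $p(\cdot|\cdot)$ always refers to this i.i.d.\ law.
Given $\Omega=(J_\cK,X_\cK^n,Y^n,Z^n)$, the unsent codewords are still independent and have their original distributions.
Averaging over them shows that, if $j$ agrees with $J_\cK$ exactly on the set of users $\cA$, then
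\begin{equation}\label{eq:id}
\E\big[\,p(W^n|X_\cK^n(j))\,\big|\,\Omega\,\big]=p(W^n|X_\cA^n),\qquad W\in\{Y,Z\}.
\end{equation}

\subsection{Analysis of the Probability of Error}

Suppose that $j$ differs from $J_\cK$ exactly on $\cS\ne\emptyset$.
By \eqref{eq:id} and Markov's inequality, the probability given $\Omega$ that the likelihood of $j$ is at least that of $J_\cK$ is at most $p(Y^n|X_{\bar\cS}^n)/p(Y^n|X_\cK^n)$.
There are at most $2^{n(\alpha(\cS)+\beta(\cS))}$ such tuples, and there are none if $\alpha(\cS)+\beta(\cS)=0$.
The union bound and the inequality $\min(1,v)\le\log(1+v)$ give
\begin{equation}\label{eq:bob}
\E[\Pe]\le\sum_\cS\E\min(1,V_\cS)\le\sum_\cS\E\log(1+V_\cS),\qquad
V_\cS=2^{n(\alpha(\cS)+\beta(\cS))}\frac{p(Y^n|X_{\bar\cS}^n)}{p(Y^n|X_\cK^n)} .
\end{equation}

\subsection{Analysis of the Information Leakage}

We reveal $L_\cB$ to Eve.
Since $\alpha(\cB)=0$, the pair $(L_\cB,\cC)$ determines $X_\cB^n$.
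Let $q$ be the conditional law of $Z^n$ given $(\Ms_\cK,L_\cB,\cC)$.
Thus $q(z^n)$ is the average of $p(z^n|X_\cK^n(j))$ over the tuples $j=(\Ms_k,l_k)_{k\in\cK}$ with $l_\cB=L_\cB$.
For $\cT\subseteq\bar\cB$, the fraction of these tuples that agree with $J_\cK$ exactly on $\cB\cup\cT$ is at most $\prod_{k\in\cT}|\mathcal L_k|^{-1}\le4^{|\cT|}2^{-n\beta(\cT)}$.
Hence \eqref{eq:id} gives
\begin{equation}\label{eq:mix}
\E\left[\frac{q(Z^n)}{p(Z^n|X_\cB^n)}\,\middle|\,\Omega\right]\le1+\sum_\cT V'_\cT,\qquad
V'_\cT=4^{|\cT|}2^{-n\beta(\cT)}\frac{p(Z^n|X_{\cB\cup\cT}^n)}{p(Z^n|X_\cB^n)},
\end{equation}
where the term $1$ accounts for $\cT=\emptyset$.
It follows that
\begin{equation}\label{eq:eve}
I(\Ms_\cK;Z^n|\cC)
\overset{(a)}{\le}I(\Ms_\cK;Z^n|L_\cB,\cC)
\overset{(b)}{\le}\E\log\frac{q(Z^n)}{p(Z^n|X_\cB^n)}
\overset{(c)}{\le}\sum_\cT\E\log(1+V'_\cT).
\end{equation}
Step $(a)$ holds because $L_\cB$ is independent of $(\Ms_\cK,\cC)$.
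In $(b)$, the right side exceeds the left by the average relative entropy of the law of $Z^n$ given $(L_\cB,\cC)$ with respect to $p(\cdot|X_\cB^n)$.
Step $(c)$ uses Jensen's inequality given $\Omega$, then \eqref{eq:mix}, and then $1+\sum_\cT V'_\cT\le\prod_\cT(1+V'_\cT)$.

\subsection{Completion of the Proof}

Each variable $V$ among the $V_\cS$ and $V'_\cT$ has the form $c\,2^{\xi_1+\dots+\xi_n}$, with a constant $1\le c\le4^K$ and i.i.d.\ $\xi_i$.
The mean of $\xi_1$ is $\alpha(\cS)+\beta(\cS)-I(X_\cS;Y|X_{\bar\cS})$ or $I(X_\cT;Z|X_\cB)-\beta(\cT)$, respectively, and is negative by \eqref{eq:strict}.
Almost surely, $\xi_1$ lies in a finite set of real numbers.
Thus $\E\,2^{\rho\xi_1}$ is finite, equals $1$ at $\rho=0$, and has a negative derivative there.
Choose $\rho\in(0,1]$ with $\E\,2^{\rho\xi_1}<1$.
Since $\rho\ln(1+v)\le\ln(1+v^\rho)\le v^\rho$ for $v\ge0$, we have
\begin{equation}\label{eq:exp}
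\E\log(1+V)\le\frac{4^K}{\rho\ln2}\big(\E\,2^{\rho\xi_1}\big)^n .
\end{equation}
By \eqref{eq:bob}, \eqref{eq:eve}, and \eqref{eq:exp}, the average of $\Pe+I(\Ms_\cK;Z^n)$ over codebooks vanishes exponentially.
For each $n$, fix a codebook that is no worse than the average.

For a convex combination of finitely many tuples, use their codes on consecutive blocks of proportional lengths, with independent messages and randomness.
The rates are averaged, and the error probability and the leakage are at most the sums of those of the blocks.
This proves Theorem~\ref{thm:main}.

\section{Proof of Lemma~\ref{lem:rates}}
\label{app:rates}

\textbf{Removing the truncation.}
Let $d=\max_{\cT\subseteq\cK}\{g(\cT)-f(\cT)\}$, which is nonnegative because $\cT=\emptyset$ is allowed.
Put $h(\cT)=g(\cT)-d\cdot\mathbf 1\{\cT\ne\emptyset\}$.
The indicator is submodular, so $-h$ is submodular.
Moreover, $h\le g$ and $h(\cT)\le f(\cT)\le f(\cS)$ for $\cT\subseteq\cS$, so $f(\cS)-h(\cT)\ge[f(\cS)-g(\cT)]^+$.
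Therefore, at $r=b$, the slack
\begin{align}
\Delta(\cS,\cT)&=f(\cS)-h(\cT)-a(\cS)-r(\cS\setminus\cT)\nonumber\\
&=\big(f(\cS)-a(\cS)-r(\cS)\big)+\big(r(\cT)-h(\cT)\big)\label{eq:slack}
\end{align}
is nonnegative for every pair $\cT\subseteq\cS$.
Call a pair \emph{tight} if its slack is zero.

\textbf{Raising the open rates.}
For $k=1,\dots,K$ in turn, increase $r_k$ by the current value of
$\min\{\Delta(\cS,\cT):k\in\cS\setminus\cT\}$.
The slacks stay nonnegative and never increase.
At the end, each user $k$ thus has a tight pair $(\cS_k,\cT_k)$ with $k\in\cS_k\setminus\cT_k$.
We claim that $(\cK,\emptyset)$ is now tight.

Both summands in \eqref{eq:slack} are submodular, so
\begin{equation*}
\Delta(\cS\cup\cS',\cT\cup\cT')+\Delta(\cS\cap\cS',\cT\cap\cT')\le\Delta(\cS,\cT)+\Delta(\cS',\cT').
\end{equation*}
Hence unions and intersections of tight pairs are tight.
As $(\emptyset,\emptyset)$ is tight, there is a largest set $\cU$ for which $(\cU,\emptyset)$ is tight.
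Suppose that $\cU\ne\cK$.
Then there are tight pairs $(\cS,\cT)$ with $\cS\not\subseteq\cU$, and we choose one with $|\cT|$ minimal.
If there were a user $k\in\cT\setminus\cU$, then $(\cS\cap\cS_k,\cT\cap\cT_k)$ would be such a pair with a smaller second set.
So $\cT\subseteq\cU$, and \eqref{eq:slack} gives
\begin{equation*}
\Delta(\cS,\emptyset)+\Delta(\cU,\cT)=\Delta(\cS,\cT)+\Delta(\cU,\emptyset)=0 .
\end{equation*}
Thus $(\cS,\emptyset)$ is tight, which contradicts $\cS\not\subseteq\cU$ and proves the claim.

\textbf{Choosing $\cB$.}
By the claim, $r(\cT)-h(\cT)=\Delta(\cK,\cT)\ge0$.
Together with $\Delta(\cT,\emptyset)\ge0$, this gives
\begin{equation}\label{eq:chain}
g(\cT)-d\le r(\cT)\le a(\cT)+r(\cT)\le f(\cT),\quad\forall\,\cT\subseteq\cK,
\end{equation}
which contains \eqref{eq:up}.
For a set that attains the maximum defining $d$, all four terms in \eqref{eq:chain} are equal.
We may therefore choose an inclusion-maximal set $\cB$ with $a(\cB)+r(\cB)=g(\cB)-d$.
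By \eqref{eq:chain}, $a(\cB)=0$ and $r(\cB)=g(\cB)-d$.
For $\emptyset\ne\cT\subseteq\bar\cB$, apply \eqref{eq:chain} to $\cB\cup\cT$ and subtract $r(\cB)$ to get
\begin{equation*}
r(\cT)\ge g(\cB\cup\cT)-g(\cB),\qquad a(\cT)+r(\cT)>g(\cB\cup\cT)-g(\cB),
\end{equation*}
where the second inequality is strict by the maximality of $\cB$.
Adding these with weights $1-\epsilon$ and $\epsilon$ gives \eqref{eq:low}.
This proves Lemma~\ref{lem:rates}.

\begin{remark}
The conditioning on $X_\cB$ in \eqref{eq:strict} cannot be dropped.
Let $X_k=(U_k,W_k)$, $k=1,2$, consist of independent uniform bits, and let $Y=(W_1,U_2,W_2)$ and $Z=(W_1,U_1\oplus U_2)$.
Then $I(X_1;Y|X_2)=I(X_1;Z)=1$ and $I(X_2;Z)=0$, and the tuple whose only nonzero rate is $\Rs_2=1/2$ satisfies \eqref{eq:two}.
The conditions sketched for this case in \cite[Appendix~A]{source} allow both garbage rates to be zero.
User~1 then has a single known codeword, so Eve recovers $U_2^n$ and, with high probability, the secret message.
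The construction above gives $r=(1,3/2)$ and $\cB=\{1\}$, so that $r_2>I(X_2;Z|X_1)=1$.
\end{remark}

\section{Proof of Corollary~\ref{cor:large}}
\label{app:large}

Let $\tilde g(\cT)=g(\cT\cup\cD)-g(\cD)=I(X_\cT;Z|X_\cD)$.
Then $-\tilde g$ is submodular and $\tilde g(\emptyset)=0$.
Since $\tilde g(\cT)=\tilde g(\cT\setminus\cD)$ and $\Ro\ge0$, the inequalities \eqref{eq:large} extend to all $\cT\subseteq\cS$.
Apply Lemma~\ref{lem:rates} to $f$ and $\tilde g$.
The right side of \eqref{eq:low} becomes $I(X_\cT;Z|X_{\cB\cup\cD})$, and $\Rs(\cB\cup\cD)=0$.
The rest of Appendix~\ref{app:main} thus applies with $\cB\cup\cD$ in place of $\cB$.

\section{Proof of Theorem~\ref{thm:gv}}
\label{app:gv}

Choose $\alpha$, $\beta$, and $\cB$ as in Appendix~\ref{app:main}.
This step needs only independent inputs and finite mutual informations.
The expressions in \eqref{eq:logdet} are continuous in $\bm F_\cK$, so there is a $\gamma\in(0,1)$ for which \eqref{eq:strict} still holds with the covariances $\gamma\bm F_k$.
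Draw the codewords from $\mathcal{CN}(\bm 0,\gamma\bm F_k)$.
Then \eqref{eq:id}--\eqref{eq:eve} hold with output densities in place of probabilities.
Each $\xi_1$ is now a polynomial of degree at most two in jointly Gaussian real variables.
Hence $\E\,2^{\rho\xi_1}$ is finite and differentiable near $\rho=0$, and \eqref{eq:exp} again vanishes exponentially for a small $\rho>0$.

It remains to enforce the power constraints.
Keep Bob's decoder, but let each user send the zero sequence whenever its selected codeword has energy above $nP_k$.
Let $O$ be the indicator that some user does so.
If $P_k=0$, the codewords of user $k$ are already zero.
Otherwise $\gamma\operatorname{tr}(\bm F_k)<P_k$, so the Chernoff bound shows that $\eta=P\{O=1\}$ vanishes exponentially.

Run the original and the modified code with the same messages and noise, and let $\tilde{\bm Z}^n$ be Eve's output under the modified code.
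The outputs of the two codes coincide when $O=0$.
Hence the average error probability grows by at most $\eta$, and the chain rule gives
\begin{equation*}
I(\Ms_\cK;\tilde{\bm Z}^n|\cC)\le I(\Ms_\cK;\bm Z^n,O,\tilde{\bm Z}^n|\cC)
\le I(\Ms_\cK;\bm Z^n|\cC)+H(O)+\eta\,n\,\alpha(\cK).
\end{equation*}
All three terms vanish exponentially.
Fixing a codebook and time sharing as in Appendix~\ref{app:main} preserve the power constraints, which proves Theorem~\ref{thm:gv}.

\end{document}
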